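# The Memory Cost of Exact EXP3

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that reproducing the behavior of EXP3 with $K$ arms for $T$ rounds takes $\Theta(\sqrt{KT\ln K})$ bits of memory, the same order as its regret bound. Polynomial memory remains necessary with two arms and binary losses, whereas $O(K\log T)$ bits and constant time per round suffice once the initial weights are slightly randomized.

## 1 Introduction

EXP3 [1] stores one real number per arm. Sato and Ito [13] recently showed that it can be run exactly in $O(1)$ expected time per round, improving on Chewi et al. [6]. Their model charges unit cost for real arithmetic, and they recommend logarithmic weights or renormalization for numerical stability. We ask what exactness costs on a finite machine: *how many bits must a program keep for its play to be statistically indistinguishable from that of EXP3?*

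One might expect $O(K\log T)$. This is enough for exponential weights with full information, where rounding errors simply add up. Sampling is no obstacle either, since Hafner and Meligrana [9] sample exactly from changing floating-point weights in constant time. However, the importance-weighted estimator feeds the weights back into their own update, and this changes the answer.

First, we show that $O(\sqrt{KT\ln K})$ bits suffice for any fixed total variation error.

Next, we prove a matching lower bound, which is our main result. It applies to every program, regardless of its number format or running time. In particular, an implementation with $O(K)$ registers needs $\Omega(\sqrt{T\ln K/K})$ bits per register. The losses in the proof are zero or powers of two, so each fits in one floating-point word of $O(\log T)$ bits.

We then show that small losses are not the source of the difficulty. With two arms and losses in $\{0,1\}$, $\Omega(T^{1/9})$ bits are still necessary.

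Finally, we give a remedy. Multiply each initial weight by a random factor of about $1\pm 1/T$, and otherwise run exact, real-valued EXP3. The regret bound increases by less than one, and this algorithm can be reproduced in constant expected amortized time per round on $O(K)$ words of $O(\log T)$ bits.

Earlier work on memory in online learning asks how little memory allows *some* algorithm to have low regret [3, 11, 15, 16]. We ask for the memory of one specific algorithm, and we know of no earlier bounds for this problem. Chaotic behavior of multiplicative weights is known in games [5, 12], where it arises from the responses of other players. The instability used here occurs along a fixed sequence of arms and losses.

Table 1 collects the results.

**Table 1.** Memory needed to reproduce the target algorithm within a fixed total variation distance, for sufficiently large $T/(K\ln K)$.

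| Target | Losses | Memory |
|---|---|---|
| EXP3, Sato and Ito [13] | $[0,1]$ | $O(K)$ real numbers |
| EXP3 (Section 3) | $[0,1]$ | $O(\sqrt{KT\ln K})$ bits |
| EXP3 (Section 4) | zero or powers of two | $\Omega(\sqrt{KT\ln K})$ bits |
| EXP3 with $K=2$ (Section 5) | $\{0,1\}$ | $\Omega(T^{1/9})$ bits |
| EXP3 with random initial weights (Section 6) | $[0,1]$ | $O(K\log T)$ bits |

## 2 Background: EXP3 and Its Simulation

### 2.1 Problem Setting

We use the protocol of [13]. In round $t=1,\dots,T$, an adaptive adversary fixes $\ell_t\in[0,1]^K$ as a function of the past arms and observed losses. The player then pulls an arm $a_t$ and sees $\ell_{t,a_t}$. The *transcript* is the sequence $(a_t,\ell_{t,a_t})_{t\le T}$.

A player *$\delta$-simulates* an algorithm if, against every adversary, their transcript distributions are within total variation distance $\delta$. By convexity, it is enough to consider deterministic adversaries.

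### 2.2 The EXP3 Algorithm

EXP3 starts from $w_{1,i}=1$ and draws $a_t$ from $p_t=w_t/\sum_i w_{t,i}$. It multiplies the weight of that arm by $\exp(-\eta\ell_{t,a_t}/p_{t,a_t})$. We write

$$\eta=\sqrt{\frac{2\ln K}{KT}},\qquad h=\eta K,\qquad R=hT=\sqrt{2KT\ln K}.$$

The pseudo-regret is at most $R$ [4, Theorem 3.1].

**Assumption.** Throughout, $K\ge2$ and $T\ge32K\ln K$, so $h\le1/4$. Note that $h^2T=2K\ln K$ and $\eta T=2\ln K/h$. In particular, $\eta T/\ln T\to\infty$ as $h\to0$, uniformly in $K$.

**Notation.** The update rule defines $p_t$ along any transcript, including one produced by another player. We always use $p_t$ in this sense. For a pulled arm $a$ with loss $\ell$, put

$$\alpha=\eta\ell,\qquad \varphi(s)=se^{-\alpha/s},\qquad Z(s)=1-s+\varphi(s)\ge1-\alpha .$$

One update maps $p$ to $G(p)=q/Z(p_a)$, where $q$ is $p$ with $p_a$ replaced by $\varphi(p_a)$.

### 2.3 Computational Model

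An *$S$-bit player* carries a state in $\{0,1\}^S$ from one round to the next. For lower bounds, we allow it unlimited computation within a round, knowledge of $t$, and free access to a fixed random tape. Its arm is an arbitrary function of the round, the state and the tape. Its next state may also depend on the observed loss.

Our implementations use only fresh randomness and the operations of [13] (arithmetic, exponentials and logarithms), rounded to a stated number of bits.

They draw arms with the sampler of [13, Section 5]. It rebuilds an alias table every $K$ rounds and accepts a proposed arm with probability equal to its current weight divided by its tabulated weight. Suppose that no weight increases between rebuilds and that the total weight falls by at most a constant factor. Then the draws are exact and cost $O(1)$ expected amortized operations. For integer weights, the sampler needs only integer arithmetic.

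## 3 Simulating EXP3 with Long Integers

Set $b=\lceil3\eta T+\log_2(T^2/\delta)\rceil$. Keep integer weights $\hat w_i$, initially $2^b$, with sum $\hat W$. Draw $a$ from $\hat p=\hat w/\hat W$ and update

$$\hat w_a\leftarrow\left\lceil \hat w_a\exp(-\eta\ell/\hat p_a)\right\rceil .$$

**Theorem 3.1.** This player $\delta$-simulates EXP3. It uses $O(R+K\log(T/\delta))$ bits and $O(1)$ expected amortized operations on $O(b)$-bit numbers per round.

*Proof.* With $z=\alpha/s$, we have $\varphi'(s)=e^{-z}(1+z)\in[0,1]$. Hence

$$|\varphi(s)-\varphi(\tilde s)|+|Z(s)-Z(\tilde s)|=|s-\tilde s|.$$

For two distributions that receive the same update, it follows that

$$\|G(p)-G(\tilde p)\|_1\le\frac{\|q-\tilde q\|_1+|Z(p_a)-Z(\tilde p_a)|}{Z(p_a)}\le\frac{\|p-\tilde p\|_1}{1-\eta}.$$

The integer weights stay positive and never increase. Since we round up, the inequality $\hat W_{t+1}\ge(1-\eta)\hat W_t$ of [13] still holds. Thus the sampler applies, which gives the time and memory bounds.

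Rounding in round $t$ moves the normalized vector by at most $2/\hat W_{t+1}\le2^{-b}(1-\eta)^{-t}$ in $\ell_1$. By induction, along every transcript,

$$\|\hat p_{t+1}-p_{t+1}\|_1\le t\,2^{-b}(1-\eta)^{-t}\le T\,2^{3\eta T-b}\le\delta/T .$$

Coupling the two players round by round completes the proof. ∎

## 4 A Matching Lower Bound

The adversary spends the first half of the game writing a message into low-order digits of the weights. In the second half, it makes EXP3 amplify these digits until the transcript determines the message. A simulator must therefore carry the message across the midpoint. The general principle, that memory must hold the information shared by past and future, is standard [14].

### 4.1 EXP3 Expands Distances

Let $d(p,\tilde p)=\sum_i(\sqrt{p_i}-\sqrt{\tilde p_i})^2$. This is at most $2$ for probability vectors.

**Proposition 4.1.** If $p_a,\tilde p_a\ge\alpha$, then $d(G(p),G(\tilde p))\ge e^{\alpha/2}d(p,\tilde p)$.

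*Proof.* Put $A(u)=\sqrt{\varphi(u^2)}$ and $B(u)=\sqrt{Z(u^2)}$. For $u$ between $\sqrt{p_a}$ and $\sqrt{\tilde p_a}$, the number $z=\alpha/u^2$ lies in $[0,1]$, and

$$A'(u)^2=e^{-z}(1+z)^2\overset{(a)}{\ge}1+\frac z4,$$

$$B'(u)^2=\frac{u^2\,(1-e^{-z}(1+z))^2}{Z(u^2)}\overset{(b)}{\le}\frac{\alpha z^3}{4(1-\alpha)}\le\frac z4 .$$

Here (a) holds because $e^{-z}(1+z)^2$ is concave on $[0,1]$ with endpoint values $1$ and $4/e$. Inequality (b) uses $0\le1-e^{-z}(1+z)\le z^2/2$.

Thus the plane curve $(u,B(u))$ has speed at most $A'(u)$. Writing $\Delta$ for the increment between $\sqrt{p_a}$ and $\sqrt{\tilde p_a}$, we obtain $(\Delta A)^2\ge(\Delta u)^2+(\Delta B)^2$. Therefore

$$\sum_i(\sqrt{q_i}-\sqrt{\tilde q_i})^2=d(p,\tilde p)-(\Delta u)^2+(\Delta A)^2\ge d(p,\tilde p)+(\Delta B)^2 .$$

Expanding the squares shows that the left side also equals

$$(\Delta B)^2+\sqrt{Z(p_a)Z(\tilde p_a)}\;d(G(p),G(\tilde p)).$$

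Finally, $1-e^{-z}\ge z/2$ on $[0,1]$ gives $Z(p_a),Z(\tilde p_a)\le1-\alpha/2\le e^{-\alpha/2}$. ∎

### 4.2 Reading the Weights

Let $T_0=\lfloor T/2\rfloor$. In rounds $t>T_0$, the adversary uses the *reading rule*

$$\ell_{t,i}=\mathbb I[p_{t,i}\ge\eta].$$

Every observed loss of $1$ then certifies the hypothesis of Proposition 4.1. The rule depends on the true weights, so the losses could reveal the message to the simulator. We show that they reveal very little, because almost all observed losses are $1$.

Define $\Phi(p)=-\sum_i\ln(Kp_i)$, which is nonnegative by the AM–GM inequality.

**Proposition 4.2.** Conditional on the first $T_0$ rounds, the expected number of zero losses that EXP3 observes under the reading rule is at most $2(\Phi(p_{T_0+1})+K\ln K)$.

*Proof.* Consider a round in which $k$ arms have loss zero, with total probability $P\le\eta k$. Pulling one of them leaves $\Phi$ unchanged. Pulling any other arm $a$ changes $\Phi$ by

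$$\frac\eta{p_a}+K\ln Z(p_a)\le\frac\eta{p_a}+K\left(-\eta+\frac{\eta^2}{2p_a}\right).$$

The expected change is therefore at most

$$\eta(K-k)-h(1-P)+\frac{h^2}2\le-(1-h)P+\frac{h^2}2 .$$

Sum over the rounds, and use $\Phi\ge0$, $h\le1/4$ and $h^2T/2=K\ln K$. ∎

**Proposition 4.3.** Suppose that there are $N$ deterministic adversaries for the first $T_0$ rounds, and sets $\mathcal P_1,\dots,\mathcal P_N$ of distributions, such that:

1. Against adversary $j$, EXP3 has $p_{T_0+1}\in\mathcal P_j$ with probability at least $1-\beta$.
2. On every $\mathcal P_j$, we have $\Phi\le\Phi_0$.
3. If $p\in\mathcal P_j$ and $\tilde p\in\mathcal P_{j'}$ with $j\ne j'$, then $d(p,\tilde p)>2e^{-\eta T/8}$.

Continue each adversary with the reading rule, and let $1\le L\le T/4$ be an integer. For every $S$-bit player, one of these adversaries makes its total variation distance from EXP3 at least

$$1-\beta-\frac{2(\Phi_0+K\ln K)}L-\frac{2^S(eT/L)^L}N. \tag{1}$$

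*Proof.* In the game against adversary $j$, let $E_j$ be the event that $p_{T_0+1}\in\mathcal P_j$ and at most $L$ zero losses are observed after round $T_0$. By Proposition 4.2 and Markov's inequality, EXP3 satisfies $E_j$ with probability at least $1-\beta-2(\Phi_0+K\ln K)/L$.

We claim that transcripts in $E_j$ and $E_{j'}$, with $j\ne j'$, have different second halves. Otherwise, the two sequences of distributions receive the same updates after round $T_0$. At least $T/4$ of these updates have loss $1$. In each of them, the pulled arm has probability at least $\eta$ in both sequences. The remaining updates change nothing. By Proposition 4.1, the distance grows by a factor of at least $e^{\eta T/8}$ and ends above $2$, which is impossible.

Now fix the player's random tape. The second half of its transcript is determined by its state after round $T_0$ and the binary sequence of losses it observes afterwards. At most $(eT/L)^L$ such sequences contain at most $L$ zeros. By the claim, $E_j$ occurs for at most $2^S(eT/L)^L$ values of $j$.

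Averaging over the tape gives an index $j$ for which the player satisfies $E_j$ with probability at most $2^S(eT/L)^L/N$. This event witnesses (1). ∎

### 4.3 Writing a Message

**Theorem 4.4.** There is an absolute constant $C$ such that the following holds whenever $T\ge CK\ln K$. For every player with at most $R/1600$ bits, some adversary with losses in $\{0\}\cup\{2^{-k}:k=0,\dots,T\}$ makes its total variation distance from EXP3 at least

$$1-3\left(\frac{2K\ln K}{T}\right)^{1/4}.$$

*Proof.* By taking $C$ large, we may assume that $h$ is small and $\eta T/\ln T$ is large. Set $m=\lfloor\eta T/100\rfloor\ge2$ and $\varepsilon=2^{-2m}$.

A message is an array $\omega\in\{0,1\}^{(K-1)\times m}$. For $i<K$ and $k\le m$, its adversary assigns loss $\omega_{ik}2^{-2m-k}$ to the $k$-th pull of arm $i$. All other losses in the first $T_0$ rounds are zero. Put $y_i=\sum_k\omega_{ik}2^{-2m-k}<\varepsilon$.

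Let $x_i=\ln w_i$. As long as $x\in[-2h\varepsilon,0]^K$,

$$\frac1{Kp_i}\in[e^{-2h\varepsilon},e^{2h\varepsilon}]\subseteq[1-\varepsilon,1+\varepsilon].$$

A pull of arm $i$ with loss $\ell$ lowers $x_i$ by $h\ell/(Kp_i)\le2h\ell$. Hence $x$ stays in this box throughout the first half, and $p_i\ge1/(2K)$. If every arm is pulled at least $m$ times, then at the midpoint

$$x_K=0,\qquad |x_i+hy_i|\le h\varepsilon^2\quad(i<K).$$

Let $\mathcal P_\omega$ consist of the distributions given by points of the box that satisfy these conditions. We verify the hypotheses of Proposition 4.3.

1. The number of pulls of each arm dominates a binomial variable with parameters $T_0$ and $1/(2K)$. Its mean is at least $T/(6K)\ge2m$. The Chernoff bound allows $\beta=Ke^{-T/(48K)}=K^{1-1/(24h^2)}$.

2. Since $p_i\ge1/(2K)$, we can take $\Phi_0=K\ln K$.

3. Two distinct messages differ by at least $2^{-3m}$ in some $y_i$. The corresponding values of $\ln(p_i/p_K)$ differ by at least $h(2^{-3m}-2\varepsilon^2)\ge h2^{-3m}/2$. Thus $\ln p_i$ or $\ln p_K$ differs by at least $h2^{-3m}/4$. All probabilities are at least $1/(2K)$, so

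$$d(p,\tilde p)\ge\frac{h^22^{-6m}}{128K}\ge\frac{e^{-\eta T/16}}{128T}>2e^{-\eta T/8}.$$

We have $\log_2N=(K-1)m\ge R/400$. Choose $L=\lceil h^{3/2}T\rceil\le2h^{3/2}T\le T/4$. For small $h$,

$$L\log_2(eT/L)\le2R\sqrt h\,\log_2(eh^{-3/2})\le R/1600 .$$

Expression (1) is then at least $1-\beta-2\sqrt h-2^{-R/800}$. Since $R\ge1/h$, this is at least $1-3\sqrt h$ for small $h$. ∎

**Corollary 4.5.** For every $\delta\in(0,1)$, there is $C_\delta$ such that, for all $K\ge2$ and $T\ge C_\delta K\ln K$, the least memory needed to $\delta$-simulate EXP3 is $\Theta(\sqrt{KT\ln K})$ bits.

*Proof.* For large $C_\delta$, we have $1-3\sqrt h>\delta$ and $\ln(T/\delta)\le\eta T$. Apply Theorems 3.1 and 4.4. ∎

## 5 Extension to Binary Losses

The reading rule is already binary, but the message was written with tiny losses. We now write it with unit losses.

Let $K=2$ and $x=\ln(w_1/w_2)$. A unit loss on arm 2 or arm 1 applies, respectively,

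$$f(x)=x+\eta(1+e^x),\qquad g(x)=x-\eta(1+e^{-x}).$$

Both are diffeomorphisms of $\mathbb R$ with derivative at least $1$. A *word* is a composition of $f,g,f^{-1},g^{-1}$. It is *positive* if it contains no inverses.

We need positive words that reach exponentially many well-separated points. Counting words does not establish this, since different words might nearly coincide at our particular $\eta$. We first obtain separation using inverses, through iterated commutators in the manner of Ghys [8]. We then remove the inverses with an averaging argument modeled on that of Coulhon and Saloff-Coste [7].

### 5.1 Initial Commutators

Every fixed word has a Taylor expansion $u(x)=x+\sum_{k\ge1}\eta^kP_k(x)$, where each $P_k$ is a Laurent polynomial in $e^x$. The expansion converges on any given compact subset of $\mathbb C$ for small $\eta$. We say that $u$ has *type* $(k,n)$ if its first nonzero coefficient is $P_k$ and the highest power in $P_k$ is $e^{nx}$.

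Write $[u,\tilde u]=u\circ\tilde u\circ u^{-1}\circ\tilde u^{-1}$. If the leading terms of $u$ and $\tilde u$ are $\eta^kP$ and $\eta^{\tilde k}\tilde P$, then

$$[u,\tilde u](x)=x+\eta^{k+\tilde k}(P'\tilde P-\tilde P'P)+O(\eta^{k+\tilde k+1}).$$

Hence types $(k,n)$ and $(\tilde k,\tilde n)$ add under commutators whenever $n\ne\tilde n$.

**Proposition 5.1.** For every $j\ge3$, there is a word of type $(2j,j)$.

*Proof.* As formal series in $\eta$, the maps $f$ and $g^{-1}$ are the time-one flows of vector fields $X=\eta X_1+\eta^2X_2+\cdots$ and $Y=\eta Y_1+\eta^2Y_2+\cdots$, where

$$X_1=1+e^x,\quad X_2=-\frac{e^x+e^{2x}}2,\quad Y_1=1+e^{-x},\quad Y_2=-\frac{e^{-x}+e^{-2x}}2 .$$

Let $\{A,B\}=AB'-A'B$. The symmetric Baker–Campbell–Hausdorff formula reads

$$\log(e^Xe^{2Y}e^X)=2X+2Y-\tfrac13\{X,\{X,Y\}\}+\tfrac23\{Y,\{Y,X\}\}+O(\eta^5).$$

The logarithms of $fg^{-2}f$ and $g^{-1}f^2g^{-1}$ therefore differ by $-\{X+Y,\{X,Y\}\}+O(\eta^5)$.

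Since $\{X_1,Y_1\}=-(X_1+Y_1)$, the coefficient of $\eta^3$ in $\{X+Y,\{X,Y\}\}$ vanishes. The coefficient of $\eta^4$ is

$$\big\{X_1+Y_1,\;X_2+Y_2+\{X_2,Y_1\}+\{X_1,Y_2\}\big\}.$$

Here $\{X_2,Y_1\}=(1+e^x)^2$ and $\{X_1,Y_2\}=(1+e^{-x})^2$. The highest term is thus $\{e^x,e^{2x}/2\}=e^{3x}/2$, so $(fg^{-2}f)(g^{-1}f^2g^{-1})^{-1}$ has type $(4,3)$.

Finally, $f$ has type $(1,1)$ and $g$ has type $(1,0)$. Take $j-3$ successive commutators with $f$, followed by $j-1$ with $g$. ∎

### 5.2 Short Words at Every Scale

**Notation.** We will fix a large integer $J$ and then a large real number $x_0$. Both are absolute constants, and $\eta$ is sufficiently small in terms of them.

On the complex disc $|x-x_0|<7$, each of the four letters is within $O(\eta)$ of the identity in the $C^1$ norm. There is thus a constant $c_0>0$ with the following property. Every word of length $k\le c_0/\eta$ is analytic on $|x-x_0|<5$, moves these points by $O(\eta k)\le1$, and has derivative at most $2$ in absolute value there.

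**Proposition 5.2.** There are words $u_j$, for $J\le j\le\eta^{-1/4}$, of length $O(j^{5/2})$, whose displacements $v_j(x)=u_j(x)-x$ satisfy, on $[x_0-3,x_0+3]$,

$$|v_j'|\le2j|v_j|,\qquad \eta^{3j}\le|v_j|\le\eta^j,\qquad |v_{j+1}|\le|v_j|/20 .$$

The last inequality applies whenever both indices are in range.

*Proof.* For $J\le j<3J$, take the words of Proposition 5.1. For $j\ge3J$, set

$$a=\lfloor j/3\rfloor,\qquad b=j-a,\qquad u_j=[u_b,u_a].$$

For large $J$, we have $0.32j\le a\le j/3$ and $2j/3\le b\le0.68j$. Thus $2(a^{5/2}+b^{5/2})\le j^{5/2}$, which proves the length bound.

Let $D_j$ be the open disc with center $x_0$ and radius $3+j^{-1/2}$, and let $\lambda_j=v_j'/v_j$. We prove by induction that, on $D_j$,

$$\eta^{3j}\le|v_j|\le\eta^j/j^2,\qquad |\lambda_j-j|\le j/10-j^{2/3}. \tag{2}$$

This implies the first two assertions.

*Base cases.* Take $J$ large enough that $j/10-j^{2/3}\ge1$ for $j\ge J$. Each of the finitely many initial words has $v_j=\eta^{2j}(P+O(\eta))$, where $P$ has highest power $e^{jx}$. Choose $x_0$ so large that, on $|x-x_0|\le5$, each such $P$ is nonzero and $|P'/P-j|\le1/2$. Then (2) holds for small $\eta$.

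*Inductive step.* Let $D'$ be the disc with center $x_0$ and radius $3+1.1j^{-1/2}$, and fix $x\in D'$. The discs $D_a$ and $D_b$ have radius at least $3+1.2j^{-1/2}$, so they contain the disc of radius $2/j$ around $x$. There we have $|\lambda_a|,|\lambda_b|\le j$. By Cauchy's estimate, within distance $1/j$ of $x$,

$$|v_a^{(k)}|=O(j^k|v_a(x)|),\qquad |v_b^{(k)}|=O(j^k|v_b(x)|)\qquad(k=0,1,2).$$

Every intermediate point in the evaluation of $u_j(x)$ is within $O(\eta j^{5/2})=o(1/j)$ of $x$, so these estimates apply to it.

Put $\mu=|v_a(x)|+|v_b(x)|=O(\eta/j^2)$ and $y=u_b^{-1}(u_a^{-1}(x))$. Then $|y-x|=O(\mu)$, and Taylor's formula gives

$$\begin{aligned}v_j(x)&=u_b(u_a(y))-u_a(u_b(y))\\&=\big[v_b(y+v_a(y))-v_b(y)\big]-\big[v_a(y+v_b(y))-v_a(y)\big]\\&=v_a(x)v_b(x)\big(\lambda_b(x)-\lambda_a(x)+O(j^2\mu)\big).\end{aligned}$$

By (2) for $a$ and $b$, the analytic function $r_j=v_j/(v_av_b)$ is within $j/10$ of $b-a$ on $D'$. Hence

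$$j/5\le|r_j|\le j/2\quad\text{on }D'. \tag{3}$$

For large $J$, this gives the bounds on $|v_j|$ in (2). Cauchy's estimate with radius $0.1j^{-1/2}$ gives $|r_j'/r_j|\le25\sqrt j$ on $D_j$. Since $a^{2/3}+b^{2/3}\ge1.2j^{2/3}$,

$$|\lambda_j-j|\le j/10-a^{2/3}-b^{2/3}+25\sqrt j\le j/10-j^{2/3}$$

for large $J$. This proves (2).

*Consecutive scales.* Let $Q_j$ be the maximum of $|v_{j+1}/v_j|$ on $[x_0-3,x_0+3]$. For $J\le j<3J$, the base estimates give $Q_j=O(\eta^2)$, where we use (3) for $v_{3J}$.

For $j\ge3J$, passing from $j$ to $j+1$ increases exactly one of $a,b$ by one. By (3), $Q_j\le3Q_i$ for some $J\le i\le0.68j$. As $3\cdot0.68^3<1$, induction gives $Q_j=O(\eta^2j^3)$. This is at most $1/20$ for $j\le\eta^{-1/4}$. ∎

**Corollary 5.3.** Let $1\le m\le\eta^{-1/4}-J$. There are $2^m$ words $U_\omega$ of length $O(m^{7/2})$ such that, for each $x\in[x_0-2,x_0+2]$, the points $U_\omega(x)$ are pairwise at least $s=\eta^{3(J+m)}/4$ apart.

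*Proof.* For $\omega\in\{0,1\}^m$, let $U_\omega$ apply the words $u_{J+k}$ with $\omega_k=1$, in increasing order of $k$. The point reached after each of these words is within $2\eta^J$ of $x$. At such points, each $|v_j|$ is within a factor of $2$ of $|v_j(x)|$.

Suppose that two sequences first differ in their use of $u_j$. Their endpoints then differ by at least

$$|v_j(x)|\Big(\frac12-4\sum_{k\ge1}20^{-k}\Big)\ge\frac{|v_j(x)|}4\ge s.\qquad∎$$

### 5.3 Removing the Inverses

Let $z_0$ be the first point of $0,f(0),f^2(0),\dots$ that is at least $x_0$. It is reached in $O(1/\eta)$ steps, and $z_0=x_0+O(\eta)$. Put $n=\lfloor c_0/\eta\rfloor$ and $m=\lfloor c_1\eta^{-2/9}\rfloor$, where $c_1>0$ is a small constant. Let $r=s/8$, with $s$ as in Corollary 5.3.

**Proposition 5.4.** The images of $z_0$ under positive words of length at most $n$ include $2^{m-1}$ points that are pairwise at least $r$ apart.

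*Proof.* Take a maximal $r$-separated set of these images, and suppose that it has $N<2^{m-1}$ points. Let $A_t$ be the union of the intervals $u([z_0,z_0+r])$ over positive words $u$ of length at most $t$.

For $t\le n$, the set $A_t$ lies in $[x_0-2,x_0+2]$. It is covered by $N$ intervals of length $6r<s$. Its Lebesgue measure thus grows from $|A_0|=r$ to $|A_n|\le6Nr$. Consequently, some $t<n$ satisfies

$$|A_{t+1}|\le(1+\gamma)|A_t|,\qquad\gamma=(6N)^{1/n}-1=O(\eta m).$$

Write $A=A_t$. For $u\in\{f,g\}$, both $A$ and $u(A)$ lie in $A_{t+1}$ and have measure at least $|A|$. Hence $|u(A)\triangle A|\le2\gamma|A|$. The same bound holds for $u^{-1}$, because it is a contraction.

For any word $U=\tau_1\circ\dots\circ\tau_k$ with $k\le n$ letters, we obtain

$$|U(A)\triangle A|\le\sum_{i=1}^k\big|\tau_1\circ\dots\circ\tau_{i-1}\big(\tau_i(A)\triangle A\big)\big|\le4k\gamma|A| .$$

Apply this to $U=U_\omega^{-1}$. Then $4k\gamma=O(\eta m^{9/2})\le1/2$ if $c_1$ is small. Thus each $U_\omega$ maps at least half of $A$ into $A$.

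By averaging, some $x\in A$ has $U_\omega(x)\in A$ for at least $2^{m-1}$ values of $\omega$. By Corollary 5.3, no two of these points lie in the same covering interval. This contradicts $N<2^{m-1}$. ∎

**Theorem 5.5.** There is an absolute constant $c>0$ such that the following holds for $K=2$ and all sufficiently large $T$. For every player with at most $cT^{1/9}$ bits, some adversary with losses in $\{0,1\}$ makes its total variation distance from EXP3 at least $1-O(T^{-1/10})$.

*Proof.* Each point in Proposition 5.4 is reached from $0$ by a positive word of length $O(1/\eta)=O(\sqrt T)$. The corresponding adversary executes this word letter by letter. It gives loss $1$ to the required arm and loss $0$ to the other, until the required arm is pulled. After the last letter, it gives zero losses through round $T_0$.

The state $x$ stays in a fixed bounded interval, so each letter takes EXP3 $O(1)$ expected rounds. By Markov's inequality, the word is completed by round $T_0$ except with probability $\beta=O(T^{-1/2})$.

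Let the sets $\mathcal P_j$ be the $N=2^{m-1}$ resulting singletons, where $m=\Theta(T^{1/9})$. Then $\Phi_0=O(1)$. Their mutual distances are at least

$$\Omega(r^2)=\exp(-O(T^{1/9}\ln T))>2e^{-\eta T/8},$$

since $\eta T=\Theta(\sqrt T)$. Apply Proposition 4.3 with $L=\lceil T^{1/10}\rceil$ and $S\le m/2$. ∎

## 6 Making EXP3 Fit in Short Words

The lower bounds use the fact that the transcript determines every digit of the weights. A small amount of initial randomness removes this property.

Noise in every step is known to reduce the complexity of computing invariant measures [2], and expanding maps are known to preserve the regularity of densities [10]. We use an estimate of the latter kind to show that, for EXP3, randomness at time zero alone allows the whole transcript to be simulated.

### 6.1 Random Initial Weights

For $0<\sigma\le1/2$, let $\mathrm{EXP3}_\sigma$ be real-valued EXP3 started from $w_{1,i}=e^{\xi_i}$. The $\xi_i$ are independent, hidden from the adversary, and have density $e^{-|\xi|/\sigma}/(2\sigma)$.

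In the usual regret analysis, the term $\ln K/\eta$ becomes $\mathbb E[\ln(1/p_{1,i})]/\eta$. Jensen's inequality gives $\mathbb E\ln(1/p_{1,i})\le\ln(K/(1-\sigma^2))$. The pseudo-regret is therefore at most $R+2\sigma^2/\eta$, which is below $R+1$ for $\sigma=1/T$.

Let $x_t=\ln w_t\in\mathbb R^K$ and $\Lambda=K/\sigma+4T$. Write $p(x)$ for the distribution proportional to $e^x$.

**Proposition 6.1.** Conditional on any possible history of $\mathrm{EXP3}_\sigma$, the vector $x_t$ has a positive density whose logarithm is $\Lambda$-Lipschitz in $\|\cdot\|_\infty$.

*Proof.* The initial Lipschitz constant is $K/\sigma$. We show that each round adds at most $4$.

Given the history and the pulled arm $a$, the value $\alpha=\eta\ell$ is fixed. The update $F$ changes only the coordinate $x_a$, to

$$x_a'=x_a-\alpha-s,\qquad s=\sum_{i\ne a}s_i,\qquad s_i=\alpha e^{x_i-x_a}.$$

This is an increasing bijection in $x_a$. Thus $F$ is a diffeomorphism of $\mathbb R^K$, with Jacobian determinant $1+s$. Moreover,

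$$dx_a=\frac{dx_a'+\sum_{i\ne a}s_i\,dx_i'}{1+s}$$

is a convex combination. Hence $F^{-1}$ is $1$-Lipschitz in $\|\cdot\|_\infty$.

If the old conditional density is $\pi$, the new one is proportional to $(\pi\,p_a/(1+s))\circ F^{-1}$. The gradients of $\ln p_a$ and $\ln(1+s)$ each have $\ell_1$ norm at most $2$. The claim follows. ∎

### 6.2 Proposed Method: Dithered Updates

Let $\rho$ and $\varepsilon$ be the largest powers of two satisfying

$$\rho\le\frac{\delta}{8T\Lambda},\qquad\varepsilon\le\frac{c_2\,\rho\,\delta^2}{K^3T^2},$$

where $c_2>0$ is a small absolute constant. Store log-weights $y_i\in\varepsilon\mathbb Z$, initialized by rounding $\xi_i$ up.

1. **Reconstruction.** At the start and every $K$ rounds, set $M=\max_iy_i$ and $\hat w_i=\lceil e^{y_i-M}/\varepsilon\rceil$, and rebuild the alias table.
2. **Sampling.** Draw $a$ from $\hat p=\hat w/\hat W$ and observe its loss $\ell$.
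3. **Update.** Round $\eta\ell/\hat p_a$ down to a multiple $\hat z$ of $\varepsilon$. Draw $U$ uniformly from $\{0,\varepsilon,\dots,\rho-\varepsilon\}$. Set $y_a\leftarrow y_a-\hat z-U$, and recompute $\hat w_a$ and $\hat W$.

### 6.3 Analysis

**Theorem 6.2.** For $\delta\in(0,1)$, this method $\delta$-simulates $\mathrm{EXP3}_\sigma$. It uses $O(K)$ words of $O(\log(T/(\sigma\delta)))$ bits and $O(1)$ expected amortized operations per round.

*Proof.* *Resources.* After a reconstruction, $\hat W\ge1/\varepsilon$. An update increases no weight. By $e^{-z}\ge1-z$, it lowers $\hat W$ by at most $(\eta+\rho)\hat W+1$. Over $K$ rounds, the total therefore retains a fraction of at least $1-h-K\rho-K\varepsilon\ge1/2$, and the sampler applies.

We always have $1\le\hat w_i\le1/\varepsilon$, so each decrement of $y_a$ is $O(K/\varepsilon)$. The initial vector can be generated within total variation distance $\delta/4$ by inverse transform sampling from words of the stated length. All stored numbers then fit in such words. In the rest of the proof, we treat the initial vector as exactly distributed.

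*Adding the dither.* Let $\mathcal D$ be the real-valued process that runs $\mathrm{EXP3}_\sigma$ and, after each update, subtracts an independent uniform number in $[0,\rho]$ from $x_a$.

Consider the hybrid processes that dither only after round $k$, for $k=0,\dots,T$. Consecutive hybrids differ by one shift. This shift is applied to a state whose conditional density satisfies Proposition 6.1, so it changes the law by at most $1-e^{-\Lambda\rho}\le\Lambda\rho$ in total variation. All later transitions use the same rule. Hence the transcripts of $\mathcal D$ and $\mathrm{EXP3}_\sigma$ are within $T\Lambda\rho\le\delta/8$.

*Rounding.* For the analysis, attach a real vector $x$ to the implementation. Start from $x=\xi$, and after each update draw $x_a$ uniformly from $(y_a-\varepsilon,y_a]$. Since $\hat W\ge1/(2\varepsilon)$,

$$\|\hat p-p(x)\|_1\le2K/\hat W+2\varepsilon\le5K\varepsilon=:\theta .$$

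We couple the implementation with $\mathcal D$ for as long as their histories and vectors $x$ agree. If both pull $a$, then in both processes the new $x_a$ is uniform on an interval of length $\rho$. The right endpoints differ by at most $2\varepsilon+|1/p_a-1/\hat p_a|$.

Let $m_a=\max(p_a,\hat p_a)$. Then $\min(p_a,\hat p_a)\,|1/p_a-1/\hat p_a|\le\theta/m_a$. The probability that the coupling fails in a given round is thus at most

$$\theta+\frac{2\varepsilon}\rho+\sum_a\min\Big\{m_a,\frac\theta{\rho m_a}\Big\}\le\theta+\frac{2\varepsilon}\rho+K\sqrt{\frac\theta\rho}\le\frac\delta{4T},$$

provided that $c_2$ is small. The errors from initialization, dithering and rounding sum to at most $\delta/4+\delta/8+\delta/4<\delta$. ∎

## 7 Conclusion

Reproducing EXP3 requires memory of the same order as its regret bound, $\Theta(\sqrt{KT\ln K})$ bits. The real registers in the exact implementations of Sato and Ito therefore cannot be replaced by $O(\log T)$-bit words at long horizons, under any encoding. This is a statement about the distribution of play, and it does not mean that rounding harms regret. Indeed, with slightly random initial weights, EXP3 keeps its regret bound up to an additive constant and can be simulated in constant time on short words.

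Two questions remain. For two arms with binary losses, our bounds are $\Omega(T^{1/9})$ and $O(\sqrt T)$, and the lower bound takes effect only for very large $T$. Our lower bounds also use an adaptive adversary, and we have not determined the memory needed against oblivious ones.
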